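\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\title{A Short Proof of the Sufficient Condition\\ for Convergence of Adam and RMSProp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zou, Shen, Jie, Zhang and Liu bounded the gradient residual of Adam on smooth non-convex problems, allowing all three parameters to vary with time and assuming only a second-moment bound on the stochastic gradients. Their proof, like the later simplification by D\'efossez, Bottou, Bach and Usunier, spends most of its effort on decorrelating the momentum from the adaptive learning rate. We show that this step can be left out. After normalization, the momentum obeys a linear recursion with deterministic coefficients, up to an error that is quadratic in the normalized gradient. One summation by parts then removes the momentum on every sample path. What remains is a one-step estimate for RMSProp, which follows from the Cauchy--Schwarz inequality. The proof has three short lemmas and gives the full theorem, with constants no larger than the original ones.
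\end{abstract}

\section{Introduction}

Many learning tasks, including the training of neural networks, are instances of the stochastic problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d}\ f(x)=\E_{\xi}\big[\widetilde f(x,\xi)\big],
\end{equation}
in which $f$ is smooth, possibly non-convex, and accessible through unbiased gradient estimates $g_t$. AdaGrad \cite{duchi}, RMSProp \cite{hinton} and Adam \cite{kingma} approach \eqref{problem} by the coordinate-wise iteration $x_{t+1}=x_t-\alpha_tm_t/\sqrt{v_t}$. Here $m_t$ averages the past gradients with a parameter $\beta_t$, and $v_t$ averages their squares with a parameter $\theta_t$.

Reddi et al.\ \cite{reddi} showed that this iteration can fail to converge. Zou et al.\ \cite[Theorem~4]{zou} then proved a bound that holds for a wide class of schedules $(\alpha_t,\beta_t,\theta_t)$, and read off from it a sufficient condition \textbf{(SC)} for convergence. The obstacle to such a bound is that $v_t$ is correlated with every gradient stored in $m_t$. The closest earlier proofs deal with this in four ways.

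\smallskip\noindent
{\bf (P1) Decorrelating a recursion.}\ Ward et al.\ \cite{ward} analyzed scalar AdaGrad without momentum. They compared the denominator with a surrogate that does not involve the current sample, summed the errors to a logarithm, and finished with H\"older's inequality. Zou et al.\ \cite{zou} carry such a surrogate through a recursion for $x_{t+1}-x_t$. This produces cross terms in the momentum, the sample and the surrogate, which are absorbed by Young's inequality. The argument takes twelve lemmas. The journal version \cite{practical} follows the same route.

\smallskip\noindent
{\bf (P2) Decorrelating every lag.}\ The simplest earlier proof of a comparable bound that we know is by D\'efossez et al.\ \cite{defossez}. It is short when there is no momentum. With momentum, it expands $m_t$ into past gradients, introduces a separate surrogate for each lag, applies Young's inequality with lag-dependent weights, and sums the resulting series. Their theorems assume constant averaging parameters with $\beta<\theta$, particular step sizes, and almost surely bounded gradients; a relaxation of the last assumption is sketched.

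\smallskip\noindent
{\bf (P3) Passing to an auxiliary iterate.}\ Chen et al.\ \cite{chen} apply the descent lemma at an extrapolation of $x_t$ and $x_{t-1}$. For bounded gradients, they charge the errors to the variation of $\alpha_t/\sqrt{v_t}$. Wang et al.\ \cite{wang} combine an extrapolated iterate with a surrogate and an auxiliary function. Jin et al.\ \cite{jin1,jin2} combine one with pathwise logarithmic bounds, stopping times and martingale inequalities. The papers \cite{wang,jin1,jin2} allow unbounded gradients, at the price of longer proofs, and their main theorems keep the parameters constant during a run.

\smallskip\noindent
{\bf (P4) Comparing with sign descent.}\ Peng et al.\ \cite{peng} regard $|m_t|/\sqrt{v_t}$ as a random step length for a sign method. Their bounds on the gradient norm involve a positive lower bound on this length or on its mean, which the hypotheses of \cite{zou} do not supply.

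\smallskip
Our proof starts from the recursion in \textbf{(P1)}, but removes the momentum \emph{before taking any expectation}. The reason this works is elementary. When $g_t$ enters the denominator, it shrinks the old normalized momentum by a factor $c_t$, and the normalized gradient $s_t$ satisfies $c_t^2+s_t^2=1$. Hence $1-c_t\le s_t^2$. Replacing $c_t$ by $1$ therefore costs only a multiple of $\norm{s_t}^2$, a term that has to be summed even for RMSProp. This paper makes three contributions:
\begin{itemize}
\item[(1)] We prove a pathwise inequality for Adam in which $m_t$ does not appear (Lemma~\ref{lem-momentum}). It needs no surrogate and no auxiliary iterate.
\item[(2)] We bound the remaining one-step bias by expanding a single square (Lemma~\ref{lem-noise}), in place of the splitting arguments of \cite{ward,zou,defossez}.
\item[(3)] We obtain the theorem of \cite{zou} for all of its schedules, with its explicit constants or smaller ones (Theorem~\ref{thm-main} and Proposition~\ref{prop-constants}).
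\end{itemize}

\section{Generic Adam}\label{sec-adam}

Products, quotients, square roots, absolute values and inequalities of vectors are taken coordinate by coordinate. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ for the $\ell_1$ norm, and $\E_t$ for expectation conditional on $g_1,\dots,g_{t-1}$. Algorithm~\ref{alg} is the scheme studied in \cite{zou}. RMSProp is the case $\beta_t=0$, and the bias corrections of \cite{kingma} can be absorbed into $\alpha_t$.

\begin{algorithm}[H]
\caption{Generic Adam}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} deterministic sequences $\alpha_t>0$, $\beta_t$, $\theta_t$; a point $x_1\in\mathbb{R}^d$; a number $\epsilon>0$.
\STATE $m_0=0$ and $v_0=(\epsilon,\dots,\epsilon)$.
\FOR{$t=1,\dots,T$}
\STATE Draw a stochastic gradient $g_t$ at $x_t$;
\STATE $v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2$;
\STATE $m_t=\beta_tm_{t-1}+(1-\beta_t)g_t$;
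\STATE $x_{t+1}=x_t-\alpha_tm_t/\sqrt{v_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Normalized Perspective}

Put $\theta_0=\theta_1$ and $y_0=0$. For $t\ge1$ define the random vectors
\[
w_t=\sqrt{\frac{v_t}{1-\theta_t}},\qquad s_t=\frac{g_t}{w_t},\qquad y_t=\frac{m_t}{w_t},\qquad c_t=\sqrt{\frac{\theta_tv_{t-1}}{v_t}},
\]
and the deterministic scalars
\[
\chi_t=\frac{\alpha_t}{\sqrt{1-\theta_t}},\qquad r_t=\beta_t\sqrt{\frac{1-\theta_t}{\theta_t(1-\theta_{t-1})}}.
\]
Divide the update of $v_t$ by $v_t$, and the update of $m_t$ by $w_t$. The three updates of Algorithm~\ref{alg} become
\begin{equation}\label{normalized}
c_t^2+s_t^2=1,\qquad y_t=r_tc_ty_{t-1}+(1-\beta_t)s_t,\qquad x_{t+1}=x_t-\chi_ty_t.
\end{equation}
In particular,
\begin{equation}\label{key}
|s_t|\le1\qquad\text{and}\qquad 0\le1-c_t\le1-c_t^2=s_t^2.
\end{equation}

\section{Main Results}

We work under the hypotheses of \cite{zou}. The first four concern the problem:\footnote{In \cite{zou}, (A4) is printed as $\E\norm{g_t}^2\le G$, but the proofs and constants there use the conditional bound by $G^2$ stated here. The missing square is a misprint. For $f(x)=\sqrt G\sin x$ with exact gradients, $x_1=0$, $\epsilon=G^2$ and $T=1$, the printed version would give $G=O(G^{3/2})$ as $G\to0$.}
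\begin{description}
\item[(A1)] $f^*=\inf_x f(x)>-\infty$;
\item[(A2)] $\norm{\nabla f(x)-\nabla f(x')}\le L\norm{x-x'}$ for all $x,x'$;
\item[(A3)] $\E_t\,g_t=\nabla f(x_t)$;
\item[(A4)] $\E_t\norm{g_t}^2\le G^2$.
\end{description}
The other three concern the schedules:
\begin{description}
\item[(R1)] $0\le\beta_t\le\beta<1$;
\item[(R2)] $\theta_t\in(0,1)$ is non-decreasing, and its limit $\theta$ exceeds $\beta^2$;
\item[(R3)] $a_t\le\chi_t\le C_0a_t$ for a non-increasing sequence $\{a_t\}$ and a constant $C_0>0$.
\end{description}
Note that (R3) forces $a_t>0$ and $C_0\ge1$. We measure the memory of the momentum by
\begin{equation}\label{kappa}
\kappa=\sum_{n=0}^\infty q_n,\qquad\text{where}\quad q_0=1,\quad q_n=\frac{\beta^n}{\sqrt{\theta_1\cdots\theta_n}}.
\end{equation}
The series converges by the ratio test, because $\beta<\sqrt\theta$. Finally, set
\[
B=\sqrt{G^2+\epsilon d},\qquad K=C_0\kappa^2\,(G+C_0\chi_1L\kappa).
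\]

\begin{theorem}\label{thm-main}
Assume (A1)--(A4) and (R1)--(R3). Let $\{x_t\}$ be the iterates of Algorithm~\ref{alg}, and let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of them. Then
\[
\Big(\E\norm{\nabla f(x_\tau)}^{4/3}\Big)^{3/2}\le\frac{C+C'\sum_{t=1}^T\alpha_t\sqrt{1-\theta_t}}{T\alpha_T}=:U_T,
\]
where
\[
C=\frac{2C_0B}{1-\beta}\Big[f(x_1)-f^*+Kd\chi_1\log\Big(1+\frac{G^2}{\epsilon d}\Big)\Big],\qquad C'=\frac{2C_0BKd}{(1-\beta)\theta_1}.
\]
\end{theorem}

Theorem~4 of \cite{zou} is the same statement with $C_0C_3$ in place of $K$, where $C_3$ is defined as follows. Fix $\theta'\in(\beta^2,\theta)$; the choice $\theta'=\theta$ is also allowed when $\theta_t$ is constant. Let $\gamma=\beta^2/\theta'$, $C_1=\prod_{j\ge1}\min\{1,\theta_j/\theta'\}$, and
\[
C_3=\frac{C_0}{\sqrt{C_1}(1-\sqrt\gamma)}\bigg[\frac{C_0^2\chi_1L}{C_1(1-\sqrt\gamma)^2}+2\Big(\frac{\beta/(1-\beta)}{\sqrt{C_1(1-\gamma)\theta_1}}+1\Big)^2G\bigg].
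\]
The next proposition shows that Theorem~\ref{thm-main} contains the original result, constants included.

\begin{proposition}\label{prop-constants}
For every admissible $\theta'$, we have $K\le C_3\le C_0C_3$.
\end{proposition}

The bound in probability and the condition \textbf{(SC)} of \cite{zou} follow at once.

\begin{corollary}\label{cor-sc}
In the setting of Theorem~\ref{thm-main}, for each $\delta>0$ we have $\norm{\nabla f(x_\tau)}^2\le U_T/\delta$ with probability at least $1-\delta^{2/3}$. Moreover, $U_T\to0$ whenever $\sum_{t=1}^T\alpha_t\sqrt{1-\theta_t}=o(T\alpha_T)$.
\end{corollary}

For example, $\alpha_t=\eta/\sqrt t$ and $\theta_t=1-1/(t+1)$ give $U_T=O(\log T/\sqrt T)$ for any momentum schedule satisfying (R1).

\medskip\noindent
{\bf Comparison with (P1) and (P2).}\ Several of our ingredients are inherited. The quantity $p_t$ in Lemma~\ref{lem-momentum} is a rescaled, pathwise version of the quantity $M_t$ of \cite{zou}. The ratio $\beta_t/\sqrt{\theta_t}$ and the bound on the sum of squared steps also come from that paper. The one-step surrogate, the logarithmic sum and the use of H\"older's inequality go back to \cite{ward}, and Lemma~\ref{lem-log} is an estimate from \cite{zou}, proved here by telescoping as in \cite{defossez}.

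The saving lies in the part that is longest in both earlier proofs. The cross terms of \textbf{(P1)} and the lag-by-lag surrogates of \textbf{(P2)} are replaced by the inequality \eqref{key}. No error caused by the momentum has to be absorbed into the descent term, so there are no weights in Young's inequality to tune. The three lemmas are independent of one another: the first involves no probability, the second involves neither momentum nor smoothness, and the third concerns only $v_t$.

\section{Constant Parameter Case: the Cost of Momentum}

One merit of \textbf{(P2)} is that, by sampling the last iterates less often, it loses only one factor $(1-\beta)^{-1}$. Our shorter argument has the same feature. This section is not needed for Theorem~\ref{thm-main}. Write
\begin{equation}\label{ST}
S_T=d\chi_1\log\Big(1+\frac{G^2}{\epsilon d}\Big)+\frac d{\theta_1}\sum_{t=1}^T\alpha_t\sqrt{1-\theta_t}.
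\end{equation}

\begin{proposition}\label{prop-constant-case}
Assume (A1)--(A4), and let $\alpha_t=\alpha$, $\theta_t=\theta\in(0,1)$ and $\beta_t=\beta\in[0,\theta]$. Put $r=\beta/\sqrt\theta$, $\chi=\alpha/\sqrt{1-\theta}$ and $Z=\sum_{n=1}^T(1-r^n)$. Let $\tau$ be independent of the iterates, with $\mathbb{P}(\tau=t)=(1-r^{T-t+1})/Z$. Then $Z\ge T-2/(1-\beta)$ and
\[
\Big(\E\norm{\nabla f(x_\tau)}^{4/3}\Big)^{3/2}\le\frac{2B}{\alpha Z}\Big[f(x_1)-f^*+\frac{2(G+2\chi L)}{1-\beta}\,S_T\Big].
\]
\end{proposition}

\section{Conclusions}

Under a second-moment bound, the momentum of Adam can be removed by a deterministic calculation, and randomness has to be examined for only one step of RMSProp. This gives a short proof of the theorem of Zou et al.\ for all of its schedules. The calculation uses the bound $\norm{\nabla f(x_t)}\le G$ implied by (A3) and (A4), so it does not by itself cover the unbounded gradients allowed in \cite{wang,jin1,jin2}.

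\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{sec-lemmas} proves the three lemmas, and Section~\ref{sec-proofs} deduces the results stated above. We assume (A1)--(A4) and (R1)--(R3) throughout.

\paragraph{Notations.} We keep the variables of Section~\ref{sec-adam} and write
\[
\nabla_t=\nabla f(x_t),\qquad H_t=\ip{\nabla_t}{s_t}+G\norm{s_t}^2.
\]
Jensen's inequality and induction on $t$, respectively, give
\begin{equation}\label{basic}
\norm{\nabla_t}\le G\ \text{ almost surely},\qquad \E\norm{v_t}_1\le\max\{G^2,\epsilon d\}\le B^2.
\end{equation}
In particular, $H_t$ is a bounded random variable.

\section{Key Lemmas}\label{sec-lemmas}

\begin{lemma}[Removing the momentum]\label{lem-momentum}
Define deterministic weights by $\lambda_{T+1}=0$ and $\lambda_t=\chi_t+r_{t+1}\lambda_{t+1}$. On every path with $\norm{\nabla_t}\le G$ for all $t\le T$,
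\[
\sum_{t=1}^T(1-\beta_t)\lambda_tH_t\le f(x_1)-f^*+K\sum_{t=1}^Ta_t\norm{s_t}^2.
\]
\end{lemma}

\begin{proof}
Since $\theta_t$ is non-decreasing, $r_t\le\beta/\sqrt{\theta_t}$ and $r_{i+1}\cdots r_t\le q_{t-i}$ for $i\le t$. Unrolling the recursions for $\lambda_t$ and $y_t$ gives
\[
\lambda_t\le\sum_{j=t}^Tq_{j-t}\chi_j\le C_0\kappa a_t,\qquad |y_t|\le\sum_{i=1}^tr_{i+1}\cdots r_t\,|s_i|.
\]
The bound on $|y_t|$ has two consequences. The first uses $|s_i|\le1$, and the second uses Cauchy--Schwarz and $a_t\le a_i$:
\begin{equation}\label{ybounds}
r_t|y_{t-1}|\le\kappa-1,\qquad
\sum_{t=1}^Ta_t\norm{y_t}^2\le\kappa\sum_{1\le i\le t\le T}q_{t-i}a_i\norm{s_i}^2\le\kappa^2\sum_{t=1}^Ta_t\norm{s_t}^2.
\end{equation}

Let $p_t=\ip{\nabla_t}{y_t}-L\chi_t\norm{y_t}^2$ and $p_0=0$. By (A2), $\ip{\nabla f(z)}{y_t}\ge p_t$ for every $z$ on the segment from $x_t$ to $x_{t+1}=x_t-\chi_ty_t$. Taking the endpoint, and integrating along the segment, we get
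\begin{equation}\label{pbounds}
p_t\le\ip{\nabla_{t+1}}{y_t},\qquad \chi_tp_t\le f(x_t)-f(x_{t+1}).
\end{equation}
The first inequality also holds for $t=0$.

Now write the recursion in \eqref{normalized} as
\[
(1-\beta_t)s_t=y_t-r_ty_{t-1}+(1-c_t)\,r_ty_{t-1}.
\]
By \eqref{key} and \eqref{ybounds}, the last term is at most $(\kappa-1)s_t^2$ in absolute value. Take the inner product with $\nabla_t$, whose coordinates lie in $[-G,G]$, and add $(1-\beta_t)G\norm{s_t}^2\le G\norm{s_t}^2$. With \eqref{pbounds}, this gives
\begin{equation}\label{onestep}
(1-\beta_t)H_t\le p_t-r_tp_{t-1}+L\chi_t\norm{y_t}^2+\kappa G\norm{s_t}^2.
\end{equation}
Multiply by $\lambda_t>0$ and sum over $t$. The weights were chosen so that
\[
\sum_{t=1}^T\lambda_t(p_t-r_tp_{t-1})=\sum_{t=1}^T\chi_tp_t\le f(x_1)-f^*.
\]
By $\lambda_t\le C_0\kappa a_t$, $\chi_t\le C_0\chi_1$ and \eqref{ybounds}, the other two terms contribute at most
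\[
C_0\kappa\,(C_0\chi_1L\kappa^2+\kappa G)\sum_{t=1}^Ta_t\norm{s_t}^2=K\sum_{t=1}^Ta_t\norm{s_t}^2.\qedhere
\]
\end{proof}

\begin{lemma}[One step of RMSProp]\label{lem-noise}
For every $t\ge1$,
\[
\E H_t\ge\frac{\sqrt{1-\theta_t}}{2B}\Big(\E\norm{\nabla_t}^{4/3}\Big)^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $\hat w_t=\sqrt{\E_t[w_t^2]}$. Fix a coordinate, and let $g,s,w,\hat w,\mu$ be the corresponding entries of $g_t,s_t,w_t,\hat w_t,\nabla_t$. Then $w^2=b^2+g^2$, where $b>0$ is determined by the past. So $w\ge b$ and $\hat w\le b+G$, whence
\[
\E_t\big[(w-\hat w)^2\big]=2\hat w(\hat w-\E_tw)\le2G\hat w.
\]
Since $\mu=\E_tg=\E_t[sw]$, the Cauchy--Schwarz inequality gives
\[
\mu^2-2\hat w\mu\,\E_ts\ \le\ (\mu-\hat w\,\E_ts)^2=\big(\E_t[s(w-\hat w)]\big)^2\ \le\ 2G\hat w\,\E_t[s^2].
\]
That is, $\mu^2\le2\hat w\,\E_t[\mu s+Gs^2]$. The last expectation is therefore non-negative, so we may enlarge $\hat w$ to $\norm{\hat w_t}$. Summing over the coordinates,
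\begin{equation}\label{pointwise}
\norm{\nabla_t}^2\le2\norm{\hat w_t}\,\E_tH_t.
\end{equation}
Raise this to the power $2/3$ and apply H\"older's inequality with exponents $3$ and $3/2$:
\[
\E\norm{\nabla_t}^{4/3}\le\big(\E\norm{\hat w_t}^2\big)^{1/3}\,(2\,\E H_t)^{2/3}.
\]
Finally, $\E\norm{\hat w_t}^2=\E\norm{v_t}_1/(1-\theta_t)\le B^2/(1-\theta_t)$ by \eqref{basic}.
\end{proof}

\begin{lemma}[Logarithmic sum]\label{lem-log}
With $S_T$ as in \eqref{ST}, we have $\sum_{t=1}^Ta_t\,\E\norm{s_t}^2\le S_T$.
\end{lemma}

\begin{proof}
Let $D_t=\sum_{k=1}^d\E\log\big(B^2/(d\,v_{t,k})\big)$, so that $D_0=d\log(1+G^2/(\epsilon d))$. Jensen's inequality and \eqref{basic} show that $D_t\ge0$, and $D_t$ is finite because $v_t\ge\epsilon\,\theta_1\cdots\theta_t$. From
\[
s_t^2=1-c_t^2\le-\log c_t^2=\log\frac{v_t}{v_{t-1}}+\log\frac1{\theta_t}
\]
and $\log(1/\theta_t)\le(1-\theta_t)/\theta_1$, we obtain $\E\norm{s_t}^2\le D_{t-1}-D_t+d(1-\theta_t)/\theta_1$. As $a_{t+1}\le a_t\le\chi_t$, it follows that
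\[
a_t\,\E\norm{s_t}^2\le a_tD_{t-1}-a_{t+1}D_t+\frac d{\theta_1}\,\alpha_t\sqrt{1-\theta_t}.
\]
Sum over $t$ and use $a_1\le\chi_1$.
\end{proof}

\section{Proofs of the Main Results}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{thm-main}}

Take expectations in Lemma~\ref{lem-momentum}. Apply Lemma~\ref{lem-noise} and $(1-\beta_t)\lambda_t\ge(1-\beta)\chi_t$ on the left, and Lemma~\ref{lem-log} on the right:
\[
\frac{1-\beta}{2B}\sum_{t=1}^T\alpha_t\Big(\E\norm{\nabla_t}^{4/3}\Big)^{3/2}\le f(x_1)-f^*+KS_T.
\]
For $t\le T$, (R2) and (R3) give $\alpha_T=\chi_T\sqrt{1-\theta_T}\le C_0\chi_t\sqrt{1-\theta_t}=C_0\alpha_t$. Hence, by convexity of $u\mapsto u^{3/2}$,
\[
\Big(\E\norm{\nabla f(x_\tau)}^{4/3}\Big)^{3/2}\le\frac1T\sum_{t=1}^T\Big(\E\norm{\nabla_t}^{4/3}\Big)^{3/2}\le\frac{2C_0B}{1-\beta}\cdot\frac{f(x_1)-f^*+KS_T}{T\alpha_T}.
\]
The right-hand side is $U_T$. \qed

\begin{remark}
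If $\norm{g_t}\le G$ almost surely for all $t$, then $\norm{\hat w_t}\le B/\sqrt{1-\theta_t}$ in \eqref{pointwise}. H\"older's inequality is then unnecessary, and the same proof gives $\E\norm{\nabla f(x_\tau)}^2\le U_T$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop-constants}}

The definition of $C_1$ gives $q_n^2\le\gamma^n/C_1$, so
\begin{equation}\label{k1}
\kappa\le\frac1{\sqrt{C_1}(1-\sqrt\gamma)}.
\end{equation}
Monotonicity of $\theta_t$ gives $q_{i+j}\le q_iq_j$. Thus $q_{2n}\le q_n^2$, $q_{2n+1}\le(q_n^2+q_{n+1}^2)/2$ and $q_{n+1}\le q_1q_n$. Consequently,
\begin{equation}\label{k2}
\kappa\le2\sum_{n\ge0}q_n^2\le2\Big(1+\frac{\beta^2}{\theta_1C_1(1-\gamma)}\Big)\le2\Big(1+\frac{\beta/(1-\beta)}{\sqrt{C_1(1-\gamma)\theta_1}}\Big)^2.
\end{equation}
In $K=C_0\kappa\,(C_0\chi_1L\kappa^2+\kappa G)$, bound the factor $\kappa$ next to $G$ by \eqref{k2} and the other factors $\kappa$ by \eqref{k1}. Since $C_0\ge1$, the claim follows. \qed

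\subsection{Proof of Corollary~\ref{cor-sc}}

The first claim is Markov's inequality for $\norm{\nabla f(x_\tau)}^{4/3}$, whose mean is at most $U_T^{2/3}$. For the second, the sum $\sum_{t\le T}\alpha_t\sqrt{1-\theta_t}$ is at least its positive first term. The hypothesis therefore forces $T\alpha_T\to\infty$, and both parts of $U_T$ tend to zero. \qed

\subsection{Proof of Proposition~\ref{prop-constant-case}}

Take $a_t=\chi$ and $C_0=1$. Here $r_t=r$, $\kappa=1/(1-r)$ and $\lambda_t=\chi\kappa(1-r^{T-t+1})$. Let $\rho=(1-\beta)\kappa$. Since $\beta\le r\le\sqrt\beta$, we have $1\le\rho\le2$. In particular, $Z\ge T-\kappa\ge T-2/(1-\beta)$.

Repeat the proof of Lemma~\ref{lem-momentum} without discarding the factor $1-\beta$, so that $|y_t|\le(1-\beta)\sum_{i\le t}r^{t-i}|s_i|$. The constants $\kappa-1$ and $\kappa^2$ in \eqref{ybounds} become $(1-\beta)(\kappa-1)$ and $\rho^2$. The constant $\kappa G$ in \eqref{onestep} becomes $(1-\beta)(\kappa-1)G+(1-\beta)G=\rho G$. Summing with the weights $\lambda_t\le\chi\kappa$ and dividing by $\rho$, we get
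\[
\chi\sum_{t=1}^T(1-r^{T-t+1})H_t\le\frac{f(x_1)-f^*}{\rho}+\kappa(G+\rho\chi L)\sum_{t=1}^T\chi\norm{s_t}^2.
\]
Take expectations, apply Lemmas~\ref{lem-noise} and~\ref{lem-log} and convexity as in the proof of Theorem~\ref{thm-main}, and use $1\le\rho\le2$ and $\kappa\le2/(1-\beta)$. \qed

\end{document}
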